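# Abstracting the Sampling Behaviour of Stochastic Linear Periodic Event-Triggered Control with Guaranteed Relative Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval Markov chains (IMCs) are known to bound discounted rewards of stochastic linear periodic event-triggered control (PETC) systems. The existing bounds have no accuracy guarantee, and they become trivial as the discount factor $\gamma$ tends to one. We consider systems with controllable noise and Lebesgue sampling, and assume no stability. We construct an IMC whose bounds are valid for every bounded nonnegative reward and every $\gamma<1$. For initial states in a fixed bounded set and rewards that are constant on the cells of a fixed finite partition, such as functions of the interevent time, the relative error is at most $\delta$ for all $\gamma\in[1/2,1-1/H]$. For a fixed system and partition, the number of states is polynomial in $1/\delta$. It is $O(\log H)$ if the periodically sampled closed loop is marginally stable with one eigenvalue on the unit circle, $O(\log\log H)$ if there are two, and independent of $H$ in all other cases. We prove that no IMC improves on these orders in $H$. If the sampled closed loop has the eigenvalue $1$, the partition and the eigenvalue count refer to a reduced state.

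## 1. Introduction

An event-triggered controller transmits only when a condition on the state requires it, so its communication load is not known at design time. For stochastic systems, an analytic study of this load is available under dead-beat control [3].

For general linear PETC systems, Delimpaltadakis, Laurenti and Mazo [1] proposed an approach based on abstractions. They partition a compact set, merge its complement into an absorbing state, and prove that the resulting IMC bounds every bounded discounted reward of the sampling behaviour. Their later paper [2] covers finite-horizon cumulative, average and multiplicative rewards. Neither paper bounds the gap between the lower and the upper bound. Moreover, the absorbing state is eventually reached, so for a fixed abstraction the bounds become trivial as $\gamma\to1$, even for a stable system (Remark 1).

Accuracy has been studied for other classes of systems. Finite-horizon error bounds on compact domains are given in [4], and [5] gives conditions under which uncertain-MDP abstractions are asymptotically optimal for finite-horizon specifications. Finite models converge for a fixed discount factor, and for average costs under drift and minorization conditions [6]. For positive recurrent countable chains, there are two-sided truncation bounds [7] and complete certificates [8] for long-run averages. To our knowledge, no earlier result gives a relative error that is uniform in $\gamma$ without an ergodicity assumption, or determines the number of states this requires.

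Here, we do both for the systems of [1]. Our IMC follows the state inside a cube and replaces each excursion from the cube by a short chain of delay states. Theorem 4.1 contains the following contributions.

- The bounds are valid for all rewards, discount factors and initial distributions, as in [1].
- For cellwise constant rewards and initial states in a fixed bounded set, they have relative error at most $\delta$ for all $\gamma\in[1/2,1-1/H]$.
- The number of states needed for this is $\Theta(\log H)$, $\Theta(\log\log H)$ or $\Theta(1)$, according to an explicit spectral index. The lower bounds hold for every IMC, including one tailored to the reward that counts saved transmissions.

Under the same restrictions on rewards and initial states, every such system also has one IMC whose normalized gap is small for all $\gamma\in[1/2,1)$ (Corollary 4.2).

Several ingredients come from earlier work. Observing a chain at its returns to a central set underlies [7]. Delays made of stages with interval rates appear in [9], and widely spaced time scales are used to fit heavy tails in [10]. The spectral index parallels the recurrence criteria for linear diffusions [11]. One step in the Appendix uses the ideas of special functions [12] and of controllability with vanishing energy [13]. The lower bound is in the spirit of Newman's work on rational approximation [14]. We prove all the estimates that we use.

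## 2. Preliminaries

### 2.1 Notation

We write $\langle z\rangle=1+|z|$ and $\operatorname{osc}f=\sup f-\inf f$, and $B_r$ is the ball of radius $r$ about the origin. Kernels act on functions by $Pf(z)=\int P(z,dy)f(y)$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the system and on the partition of Section 3. They may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Once the parameter $L$ is introduced, $\Omega$ denotes any quantity of the form $CL^C$.

### 2.2 Interval Markov Chains

An IMC has a finite state set, an initial distribution, and an interval for each transition probability. At each step, an *adversary* $\pi$ uses the past to select a distribution that respects the intervals. Given real state rewards $\underline R\le\overline R$, define

$$\underline V_\gamma=\inf_\pi \mathrm E_\pi\sum_{i\ge0}\gamma^i\underline R(q_i),\qquad \overline V_\gamma=\sup_\pi \mathrm E_\pi\sum_{i\ge0}\gamma^i\overline R(q_i).$$

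For $\gamma<1$, the extremal values from each state are the unique solutions of the corresponding Bellman equations. They are attained by stationary adversaries and can be computed by value iteration [15].

### 2.3 Stochastic Linear PETC Systems

Consider the system

$$d\zeta(t)=A\zeta(t)\,dt+BK\zeta(t_i)\,dt+B_w\,dW(t),\qquad t\in[t_i,t_{i+1}),$$

on $\mathbb R^n$, where $W$ is a Wiener process and the checking period is $1$. The interevent time $s_{i+1}=t_{i+1}-t_i$ is the first integer $j\ge1$ with $|\zeta(t_i+j)-\zeta(t_i)|_\infty>\epsilon$, capped at $k$. Here $\epsilon>0$. Put $x_i=\zeta(t_i)$ and $s_0=0$, and let $x_0$ have law $p_0$. Define

$$M=e^A+\int_0^1e^{At}dt\,BK,\qquad D=M-I,\qquad \mathcal Z=\operatorname{im}D,\qquad d=\dim\mathcal Z,\qquad N=M|_{\mathcal Z}.$$

Thus $M$ is the closed-loop matrix under periodic sampling.

**Assumption 1.** The pair $(A,B_w)$ is controllable, $k\ge2$, and $M\neq I$.

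Controllability is also assumed in [1]. The other two conditions only exclude cases in which the interevent times are independent and identically distributed.

Put $z_i=Dx_i$. After an event with $z_i=z$, the errors $e_j=\zeta(t_i+j)-\zeta(t_i)$ satisfy

$$e_0=0,\qquad e_j=e^Ae_{j-1}+z+v_j,\qquad z_{i+1}=z+De_{s_{i+1}},\tag{1}$$

where the $v_j$ are independent centred Gaussians with a common positive definite covariance. Hence $(z_i,s_i)$ is a Markov chain whose transitions depend only on $z_i$. If $s_{i+1}=1$, then $z_{i+1}=Nz+Dv_1$.

We call a transition with $s_{i+1}\ge2$ a *skip*. Its probability is $a(z)=\Pr(|z+v_1|_\infty\le\epsilon)$.

If $1$ is not an eigenvalue of $M$, then $z$ is just a change of coordinates and $N=M$. This holds whenever $M$ is Schur. It also holds whenever $A+BK$ is invertible and $A$ has no eigenvalue in $2\pi \mathrm i\mathbb Z\setminus\{0\}$.

**Definition 2.1.** If the powers of $N$ are bounded, let $\kappa$ be the number of eigenvalues of $N$ on the unit circle, counted with multiplicity. Otherwise, let $\kappa=\infty$. Define $g$ and $\Lambda$ by the table below, and put $g_\gamma=g(1/(1-\gamma))$.

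| | $\kappa=0$ | $\kappa=1$ | $\kappa=2$ | $3\le\kappa\le\infty$ |
|---|---|---|---|---|
| $g(t)$ | $t$ | $\sqrt t$ | $1+\ln t$ | $1$ |
| $\Lambda(H)$ | $1$ | $\ln H$ | $\ln\ln H$ | $1$ |

## 3. Problem Formulation

For a Borel reward $R:\mathbb R^n\times\{0,\dots,k\}\to[0,R_{\max}]$, let

$$V_\gamma(R)=\mathrm E\sum_{i\ge0}\gamma^iR(x_i,s_i).$$

Fix a finite partition of $\mathcal Z$ into Borel cells of positive measure. One cell, $X_\infty$, is unbounded, and the others form a nonempty bounded set $X$. Let $R^-(x,s)$ and $R^+(x,s)$ be the infimum and supremum of $R(x',s)$ over all $x'$ such that $Dx'$ lies in the cell of $Dx$. We call $R$ *cellwise constant* if $R^-=R^+$.

*Example 1.* Every function of $s$ is cellwise constant. This includes the interevent time $s$ and the number $(s-1)^+$ of transmissions saved relative to periodic sampling.

*Example 2.* Suppose that $D$ is invertible, and that each $R(\cdot,s)$ is continuous and has a limit at infinity. Then a suitable partition makes $R^+-R^-$ uniformly small. This covers the control-performance reward of [1, Example 2].

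**Problem Statement.** Given $\delta$ and an effective horizon $H$, find one IMC that bounds $V_\gamma(R)$ for all $R$ and $\gamma$. Apart from the rounding of $R$ to $R^\pm$, its relative error should be at most $\delta$ for all $\gamma\in[1/2,1-1/H]$. Determine how its size must depend on $H$.

## 4. Abstracting Excursions via IMCs

Take a cube $\mathcal C=[-L,L]^d\supseteq X$ in orthonormal coordinates of $\mathcal Z$, with $L\ge1$. Divide it into *regions* $\mathcal R$ by intersecting the cells with a grid of side $\eta\le1$. For a path starting in $\mathcal C$, let

$$\ell=\min\{i\ge0:z_{i+1}\in\mathcal C\}\in\mathbb N\cup\{\infty\}$$

be the number of events before it returns.

Fix an integer $m\ge2$, and partition $\{m,m+1,\dots\}$ into finitely many intervals, called *bins*. Each bin is declared either *targeted* or *blind*. If $\kappa\ge1$, the *range* of a bin $I$ is $[t_I^-,t_I^+]=[\min I,\sup I]$. If $\kappa=0$, we use a single bin and give it the range $[m,m]$.

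The IMC has the following states.

- **Anchors** $q=(\mathcal R,s)$, for $0\le s\le k$. Those with $s\ge1$ are *targets*.
- **Countdowns.** Each target has a deterministic path of $m-1$ states leading to it.
- **Lines.** A line for a bin $I$ has $m$ states in series. Each state moves on with a probability in $[m/t_I^+,m/t_I^-]$ and otherwise stays. A targeted bin has one line for each target, ending in that target. A blind bin has a single line. Its last state has the same self-loop interval as the others, and the interval $[0,1]$ to every target.
- **Two absorbing states**, $q_{\rm esc}$ and $q_{\rm out}$.

If $\ell<\infty$, let $q'$ be the target containing $(z_{\ell+1},s_{\ell+1})$. Each path has exactly one *outcome* $\alpha$, and each outcome has an entry state:

| Outcome | Entry state |
|---|---|
| $(\ell,q')$ with $\ell<m$ | the state $\ell$ steps before $q'$ on its countdown ($q'$ itself if $\ell=0$) |
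| $(I,q')$ with $\ell\in I$ and $I$ targeted | the first state of the line for $(I,q')$ |
| $I$ with $\ell\in I$ and $I$ blind | the first state of the line for $I$ |
| $\ell=\infty$ | $q_{\rm esc}$ |

The transition from $(\mathcal R,s)$ to the entry state of $\alpha$ has the interval

$$\Big[\inf_{z\in\mathcal R}{\Pr}_z(\alpha),\ \sup_{z\in\mathcal R}{\Pr}_z(\alpha)\Big].\tag{2}$$

All other transitions have probability zero. The IMC starts in the anchor containing $(z_0,0)$ if $z_0\in\mathcal C$, and in $q_{\rm out}$ otherwise. The state $q_{\rm out}$ is never entered later.

For a cellwise constant $R$, write $\|R\|=\max_{x,\,s\ge1}R(x,s)$. Given a margin $\theta\ge0$, assign to an anchor $q$ the rewards

$$\underline R(q)=R^-(q)-\theta\|R^-\|,\qquad \overline R(q)=R^+(q)+\theta\|R^+\|.$$

Countdown states, line states and $q_{\rm esc}$ receive $R^-(X_\infty,1)$ and $R^+(X_\infty,1)$. The state $q_{\rm out}$ receives $0$ and $R_{\max}$.

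**Theorem 4.1.** *Let Assumption 1 hold and fix the partition of Section 3. Let $H\in[16,\infty]$, with $H<\infty$ if $\kappa\in\{1,2\}$.*

*(a) For every $\delta\in(0,1/2]$, the parameters can be chosen independently of $R$, $\gamma$ and $p_0$ so that the IMC has at most*

$$C\big(\delta^{-d-3}+\delta^{-3}\Lambda(H)\big)$$

*states and has the following two properties. For every $R$, every $p_0$ and every $\gamma\in[0,1)$,*

$$\underline V_\gamma\le V_\gamma(R^-)\le V_\gamma(R)\le V_\gamma(R^+)\le\overline V_\gamma.\tag{3}$$

*If also $Dx_0\in X$ almost surely and $1/2\le\gamma\le1-1/H$, then*

$$\underline V_\gamma\ge(1-\delta)V_\gamma(R^-),\qquad \overline V_\gamma\le(1+\delta)V_\gamma(R^+).\tag{4}$$

*(b) Let $\kappa\in\{1,2\}$ and $R(x,s)=(s-1)^+$. Fix $p_0$ and a factor $F\ge1$. Consider any IMC with rewards $\underline R\le\overline R$, none of whose data depend on $\gamma$. If*

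$$F^{-1}V_\gamma(R)\le\underline V_\gamma\le\overline V_\gamma\le F\,V_\gamma(R)\qquad\text{for all }\gamma\in[1/2,1-1/H],$$

*then the IMC has at least $c\Lambda(H)$ states. Here $c>0$ depends only on the system, $p_0$ and $F$.*

In particular, a finite IMC with bounded relative error on all of $[1/2,1)$ exists for this reward, with bounded $x_0$, if and only if $\kappa\notin\{1,2\}$.

*Proof.* We use Propositions 5.1–5.3, whose proofs do not depend on this theorem. For (a), it suffices to treat a cellwise constant $R$ and to apply the result to $R^-$ and $R^+$. The case $\gamma=0$ and initial states outside $\mathcal C$ are immediate. Subtract $R(X_\infty,1)$ from all rewards, and denote the shifted system reward by $R'$. This shifts the true value and both bounds by the same amount.

*Step 1: equations on the anchors.* Define

$$\lambda(t)=\Big(\frac{\gamma}{\gamma+(1-\gamma)t/m}\Big)^m\quad(t\ge m),\qquad\lambda(\infty)=0.$$

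Let $\Xi(q)$ be the set of vectors over targets of the form

$$\xi=\gamma\sum_\alpha p_\alpha\lambda_\alpha\varrho_\alpha,$$

where:

- $p$ is a probability vector that respects (2).
- $\lambda_\alpha=\gamma^\ell$ if $\ell<m$, $\lambda_\alpha=0$ if $\ell=\infty$, and $\lambda_\alpha\in[\lambda(t_I^+),\lambda(t_I^-)]$ if $\alpha$ belongs to a bin $I$.
- $\varrho_\alpha$ is the point mass at the target of $\alpha$, or an arbitrary probability vector if $\alpha$ specifies no target.

The shifted rewards vanish on countdowns, on lines and at $q_{\rm esc}$. At a line state, the Bellman equation therefore multiplies the value of the next state by the extremal choice of $\gamma p/(1-\gamma+\gamma p)$, where $p$ is the probability of moving on. The same endpoint is extremal along the whole line. Hence the maximal values on the anchors solve

$$\overline\Phi(q)=R'(q)+\theta\|R\|+\max_{\xi\in\Xi(q)}\xi\cdot\overline\Phi.\tag{5}$$

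The minimal values $\underline\Phi$ solve the same equation with $-\theta$ and $\min$. Both right-hand sides are monotone contractions, so subsolutions lie below the solution and supersolutions lie above it.

For the system, define the kernel

$$T(z,\cdot)=\mathrm E_z\big[\gamma^{\ell+1};\ \ell<\infty,\ (z_{\ell+1},s_{\ell+1})\in\cdot\,\big],$$

and let $T_z$ be its projection onto the targets. Let $\Phi(z,s)$ be the discounted value of $R'$ from $(z,s)$, and let $w(z)=\mathrm E_z\sum_i\gamma^i1_{\mathcal C}(z_i)$. Outside $\mathcal C$, the reward $R'$ vanishes except at skips. Thus, for $z\in\mathcal C$,

$$\Phi(z,s)=R'(z,s)+b(z)+T\Phi(z),\qquad w(z)=1+Tw(z),\qquad |b|\le\beta\|R\|,\tag{6}$$

where

$$\beta=\sup_{z\in\mathcal C}\mathrm E_z\#\{1\le i\le\ell:s_i\ge2\}.$$

In particular, $|\Phi|\le(1+\beta)\|R\|\sup_{\mathcal C}w$ on the targets.

*Step 2: validity.* Let $\tilde\lambda(\ell)=\gamma^\ell$ for $\ell<m$, and let $\tilde\lambda(\infty)=0$. For the remaining $\ell$, let $\tilde\lambda(\ell)=\lambda(\ell)$ if $\kappa\ge1$, and $\tilde\lambda(\ell)=\gamma^m$ if $\kappa=0$. Put

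$$\xi_z(q')=\gamma\,\mathrm E_z[\tilde\lambda(\ell);\text{ the target is }q'].$$

Conditioning on the outcome shows that $\xi_z\in\Xi(\mathcal R,s)$ for $z\in\mathcal R$. Also $\xi_z\ge T_z$ entrywise, by Proposition 5.2. Define

$$\chi_\gamma=\sup_{\mathcal C}w\cdot\sup_{z\in\mathcal C}(\xi_z-T_z)\cdot\mathbf 1,$$

and suppose that

$$\theta\ge\beta+(1+\beta)\chi_\gamma.\tag{7}$$

Let $\Phi^+(q)=\sup_q\Phi$. By (6), for $q=(\mathcal R,s)$,

$$\Phi^+(q)\le R'(q)+\beta\|R\|+\sup_{z\in\mathcal R}T_z\cdot\Phi^+\le R'(q)+\theta\|R\|+\max_{\xi\in\Xi(q)}\xi\cdot\Phi^+.$$

So $\Phi^+$ is a subsolution of (5), and $\Phi^+\le\overline\Phi$. In the same way, $\inf_q\Phi\ge\underline\Phi(q)$. Averaging over $p_0$ gives (3).

From now on, take $\eta$ small and the other parameters from Proposition 5.3. By part (i) of that proposition, one choice $\theta=\Omega\eta$ satisfies (7) for all $\gamma$. Since $\Omega$ is a power of $\ln(1/\eta)$ up to a constant, $\Omega\eta\to0$ as $\eta\to0$.

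*Step 3: accuracy.* Let $1/2\le\gamma\le1-1/H$. Let $P$ be the transition kernel of $z_i$ and $G=\sum_i\gamma^iP^i$. Then $w=G1_{\mathcal C}$, and

$$\Phi(z,s)=R'(z,s)-\psi_1(z)+G(\psi_1+\gamma\psi_2)(z),$$

where $\psi_1=R'(\cdot,1)$ and $\psi_2(z)=\mathrm E_z[R(z_1,s_1)-R(z_1,1)]$. We have $|\psi_1|\le\|R\|1_X$ and $|\psi_2|\le\|R\|a$. Proposition 5.1(i) therefore gives, on $\mathcal C\times\{1,\dots,k\}$,

$$|\Phi|\le\Omega g_\gamma\|R\|,\qquad\operatorname{osc}\Phi\le\Omega\|R\|,\qquad w\le\Omega g_\gamma,\qquad\operatorname{osc}w\le\Omega.$$

For a signed measure $\nu$, put $\|\nu\|_\gamma=|\nu|(1)+g_\gamma|\nu(1)|$. The inequality

$$|\nu(f)|\le|\nu|(1)\operatorname{osc}f+|\nu(1)|\sup|f|$$

shows that $|\nu(\Phi)|\le\Omega\|R\|\,\|\nu\|_\gamma$ and $|\nu(w)|\le\Omega\|\nu\|_\gamma$.

By (6) and Proposition 5.3, it follows that $\Phi$ varies by at most $\Omega\eta\|R\|$ within each anchor, and $w$ by at most $\Omega\eta$. Choose one point in each anchor, and let $\hat\Phi$ and $\hat w$ be the values there. The same two facts then give, for every $q$ and every $\xi\in\Xi(q)$,

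$$|\hat\Phi(q)-R'(q)-\xi\cdot\hat\Phi|\le\Omega\eta\|R\|,\qquad|\hat w(q)-1-\xi\cdot\hat w|\le\Omega\eta\le\tfrac12.\tag{8}$$

For a suitable $\Omega$, the vector $\hat\Phi+\Omega\eta\|R\|\hat w$ is thus a supersolution of (5). Likewise, $\hat\Phi-\Omega\eta\|R\|\hat w$ is a subsolution of the equation for $\underline\Phi$. If $z_0\in X$ almost surely, both IMC bounds are therefore within $\Omega\eta\|R\|g_\gamma$ of $V_\gamma(R)$.

We claim that $V_\gamma(R)\ge c\|R\|g_\gamma$. Choose a cell $X'$ and an $s\ge1$ at which $R=\|R\|$, and put $\psi(z)=\Pr_z(z_1\in X',s_1=s)$. Take a bounded subset of $X'$ of positive measure. If $z$ is far enough from it, every $e_s$ for which $z+De_s$ lies in that subset has $|e_s|_\infty>\epsilon$. Since $(e_1,\dots,e_s)$ has a positive density, $\psi(z)>0$ for all such $z$. Proposition 5.1(iii) now gives

$$V_\gamma(R)\ge\gamma\|R\|\,\mathrm E\,G\psi(z_0)\ge c\|R\|g_\gamma.$$

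The constant is uniform because there are finitely many pairs $(X',s)$.

The relative error is thus at most $\Omega\eta$. Choosing $\eta=c\delta/\ln^C(2/\delta)$ gives (4), and the size bound follows from Proposition 5.3. This proves (a).

*Step 4: proof of (b).* We have

$$\gamma\,\mathrm E\,Ga(z_0)\le V_\gamma(R)\le k\,\mathrm E\,Ga(z_0).$$

Some bounded set has positive $p_0$-probability, so Proposition 5.1(ii) and (iii) give $V_\gamma(R)\asymp g_\gamma$, with constants that depend on $p_0$.

Let the IMC have $n_Q$ states, and fix a stationary adversary. Its value for $\overline R$ is a rational function $r(u)$ of $u=1-\gamma$, with numerator and denominator of degree at most $n_Q$. It lies between $\underline V_\gamma$ and $\overline V_\gamma$. Put $f(x)=\ln g(e^x)$, which equals $x/2$ or $\ln(1+x)$. Then, for a constant $b_0$ independent of $H$ and of the IMC,

$$|\ln r(e^{-x})-f(x)|\le b_0\qquad(1\le x\le\ln H).\tag{9}$$

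For a complex number $\omega\ne0$,

$$\Big|\ln|e^{-x}-\omega|-\max(-x,\ln|\omega|)\Big|\le-\ln\big(1-e^{-|x+\ln|\omega||}\big),$$

and the right-hand side has integral $\pi^2/3$ over $\mathbb R$. Factoring $r$ therefore gives $\ln r(e^{-x})=f_1(x)+f_2(x)$, where:

- $f_1$ is piecewise affine with integer slopes and at most $2n_Q$ breakpoints;
- $\int|f_2|\le2n_Q\pi^2/3$.

Cut $[1,\ln H]$ into consecutive intervals over each of which $f$ increases by $2b_0+3$, discarding any remainder. Since $0<f'\le1/2$, each interval has length at least $6$.

Suppose that one of them has no breakpoint in its interior. The slope of $f_1$ is an integer, so $f-f_1$ is monotone there, with $|(f-f_1)'|\ge f'$. Between the first and the last unit subinterval, $f-f_1$ thus changes by at least $2b_0+2$. Hence $|f-f_1|\ge b_0+1$ throughout one of these two subintervals. By (9), the interval contributes at least $1$ to $\int|f_2|$.

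There are consequently at most $2n_Q+2n_Q\pi^2/3<9n_Q$ intervals, so

$$9n_Q\ge\frac{\ln g(H)-f(1)}{2b_0+3}-1.$$

Since $n_Q\ge1$ and $\ln g(H)\asymp\Lambda(H)$, part (b) follows. ∎

For normalized values, the horizon can be removed for every $\kappa$.

**Corollary 4.2.** *Under Assumption 1, for each $\delta\in(0,1/2]$ there is an IMC with at most $C\delta^{-d-3}$ states that satisfies (3) and has the following property. For every cellwise constant $R$ and every $p_0$ with $Dx_0\in X$ almost surely,*

$$(1-\gamma)(\overline V_\gamma-\underline V_\gamma)\le\delta R_{\max}\qquad\text{for all }\gamma\in[1/2,1).$$

*Proof.* Apply Theorem 4.1 with $\delta/2$. If $\kappa\notin\{1,2\}$, take $H=\infty$, and the claim follows. Otherwise, take $H=C\delta^{-3}$. Only $\gamma>\gamma':=1-1/H$ remains to be treated.

Let $\overline w_\gamma$ be the largest discounted number of visits to anchors, over all initial states and adversaries of the IMC. For a stochastic matrix $\Pi$,

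$$(1-\gamma)(I-\gamma\Pi)^{-1}=\frac{1-\gamma}{1-\gamma'}\Big(I+(\gamma-\gamma')\Pi(I-\gamma\Pi)^{-1}\Big)\cdot(1-\gamma')(I-\gamma'\Pi)^{-1},$$

and the factor before the dot is stochastic. Hence $(1-\gamma)\overline w_\gamma\le\overline w_{\gamma'}/H$. By (8) at $\gamma'$, we have $\overline w_{\gamma'}\le2\max\hat w\le\Omega g(H)$.

The shifted rewards vanish on all reachable states other than anchors. The normalized gap is therefore at most

$$2(1+\theta)R_{\max}\,\Omega g(H)/H\le\Omega R_{\max}H^{-1/2}.$$

Since $\Omega$ is polylogarithmic in $1/\delta$ and independent of $H$, this is at most $\delta R_{\max}$. ∎

Letting $\gamma\to1$ encloses the long-run average interevent time, taken as an Abel limit, in an interval of length at most $\delta k$.

**Remark 1.** Consider a fixed IMC of the type used in [1,2]. One adversary uses the true transition probabilities from a chosen point of each region. Under it, the absorbing state is reached almost surely. So $(1-\gamma)\underline V_\gamma$ and $(1-\gamma)\overline V_\gamma$ tend to the trivial bounds assigned to that state, however fine the partition is.

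**Remark 2.** All three orders of growth occur for $d\zeta=-2\zeta(t_i)\,dt+dW$ on $\mathbb R^n$, where $M=-I$ and $\kappa=n$. Bounding the discounted number of saved transmissions within a factor of two takes $\Theta(\log H)$ states for $n=1$, $\Theta(\log\log H)$ for $n=2$, and $O(1)$ for $n\ge3$.

**Remark 3.** Step 2 holds for any parameters that satisfy (7), and it remains true if the intervals (2) are enlarged. For $\kappa\le2$, we have $\ell<\infty$ almost surely, by (15) below. With polyhedral cells, the probabilities in (2) are then finite sums of Gaussian integrals over polyhedra, or complements of such sums. For $\kappa\ge3$, only the division of $\{\ell\ge m\}$ into return and escape involves infinitely many events, and (17) controls it.

## 5. Discounted Visits and Transition Probability Intervals

This section states the estimates used above. Their proofs are in the Appendix.

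### 5.1 Discounted Visits

The discounted number of visits to a bounded set has order $g_\gamma$, but its dependence on the initial state remains bounded as $\gamma\to1$. Put $[\psi]=\sup_y\langle y\rangle^{d+2}|\psi(y)|$.

**Proposition 5.1.** *The following hold uniformly in $\gamma\in[1/2,1)$.*

1. *$|G\psi(0)|\le C[\psi]g_\gamma$ and $|G\psi(z)-G\psi(0)|\le C[\psi]\langle z\rangle^2$.*
2. *$Ga\le Cg_\gamma$ on $\mathcal Z$.*
3. *If $\psi\ge0$ is bounded and not almost everywhere zero, and $X'$ is bounded, then $G\psi\ge cg_\gamma$ on $X'$. Here $c$ may depend on $\psi$ and $X'$.*
4. *From any initial state, the probability that a skip occurs and the first skip lands outside $B_L$ is at most $Ce^{-cL^2}$.*

We refer to these parts as (i)–(iv).

### 5.2 Accuracy of the Delays and Intervals

**Proposition 5.2.** *For $m\le t<\infty$ and $0<\gamma<1$, we have $0\le\lambda(t)-\gamma^t\le(1-\gamma^t)/m$.*

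**Proposition 5.3.** *Let $\eta$ be small enough, and let $L=C_0\sqrt{\ln(1/\eta)}$ with $C_0$ a large enough constant. Then $m$ and the bins can be chosen so that the IMC has at most $\Omega\eta^{-d-2}+C\eta^{-2}\Lambda(H)$ states and the following hold.*

*(i) $\beta\le2\eta$, and $\chi_\gamma\le\Omega\eta$ for every $\gamma\in(0,1)$.*

*(ii) If $\gamma<1$, $1/2\le\gamma\le1-1/H$, $z,z'\in\mathcal R$ and $\xi\in\Xi(\mathcal R,s)$, then*

$$\|T(z,\cdot)-T(z',\cdot)\|_\gamma+\|\xi-T_z\|_\gamma\le\Omega\eta.$$

## 6. Conclusion and Future Work

We have added a relative-error guarantee, uniform over the discount factor, to IMC bounds for stochastic linear PETC. We have also determined the order of the number of states in the effective horizon, with no stability assumption.

Three questions remain open. We do not claim that the exponent of $1/\delta$ is optimal. We have bounded the number of states, but not the cost of computing (2) or the dependence of the constants on the system. Finally, if $1$ is an eigenvalue of $M$, our accuracy guarantee does not resolve how a reward varies along $\ker(M-I)$.

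## Appendix

Write $P=P_1+S$, where $S$ is the part of $P$ corresponding to skips. Let $P^\circ$ be the kernel of the periodic loop $z^\circ_{t+1}=Nz^\circ_t+Dv_{t+1}$. Then $P^\circ=P_1+S^\circ$, where $S^\circ$ is its part on $\{|z+v_1|_\infty\le\epsilon\}$. Note that $S1=S^\circ1=a$. Put $G^\circ=\sum_t\gamma^t(P^\circ)^t$.

**Lemma A.1.**

*(i) The kernels $S$ and $S^\circ$ have densities bounded by $Ce^{-c(|z|^2+|y|^2)}$. The density of $S$ is bounded away from zero on bounded sets.*

*(ii) Let $\mathbf P_z$ be the law of $(z_1,s_1)$ given $z_0=z$. There are measures $\Delta_{\mathcal R}$ and $\overline{\mathbf P}$ such that, for every region $\mathcal R$ and all $z,z'\in\mathcal R$,*

$$|\mathbf P_z-\mathbf P_{z'}|\le\Delta_{\mathcal R}\le\overline{\mathbf P},\qquad\mathbf P_z\le\overline{\mathbf P},\qquad\int\langle y\rangle^2d\Delta_{\mathcal R}\le\Omega\eta,\qquad\int\langle y\rangle^2d\overline{\mathbf P}\le\Omega.$$

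*Proof.* Let $\varphi$ be the density of $v_1$. By (1), on $\{s_1=s\}$ the vector $(e_1,\dots,e_s)$ has density

$$\prod_{j\le s}\varphi(e_j-e^Ae_{j-1}-z),$$

restricted to $|e_j|_\infty\le\epsilon$ for $j<s$ and, if $s<k$, to $|e_s|_\infty>\epsilon$.

For $s\ge2$, the first factor is at most $Ce^{-c|z|^2}$ and the last is at most $Ce^{-c|e_s-z|^2}$. The product is thus at most $Ce^{-c(|z|^2+|e_s|^2)}$. Since $y=z+De_s$ and $D$ maps onto $\mathcal Z$, the upper bound for $S$ follows. The same argument with the bounded variable $e_1$ treats $S^\circ$. The term $s=k$ has no restriction on $e_k$ and gives the lower bound.

For (ii), let $D^\dagger$ be a right inverse of $D$ on $\mathcal Z$. Replace $e_s$ by $u=e_s+D^\dagger z$, so that $y=Du$. On the allowed set of $e_1,\dots,e_{s-1}$, the Gaussian product and its gradient in $z$ are bounded by $Ce^{-c|u-(I+D^\dagger)z|^2}$.

As $z$ ranges over $\mathcal R$, the indicator of $|u-D^\dagger z|_\infty>\epsilon$ changes only on a shell $O_{\mathcal R}$ of volume $O(\eta)$. Fix $z_{\mathcal R}\in\mathcal R$. Take for $\Delta_{\mathcal R}$ and $\overline{\mathbf P}$ the images under $y=Du$ of the densities

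$$C\big(\eta+1_{O_{\mathcal R}}(u)\big)e^{-c|u-(I+D^\dagger)z_{\mathcal R}|^2}\qquad\text{and}\qquad Ce^{-c\operatorname{dist}(u,(I+D^\dagger)\mathcal C)^2},$$

for each $s$ and on the same allowed set. The moment bounds follow by integration. ∎

The $t$-step law of the periodic loop is Gaussian, with mean $N^tz$ and covariance $\Sigma_t=\sum_{j<t}N^j\Sigma_1(N^j)^\top$. Here $\Sigma_1$ is positive definite on $\mathcal Z$. Let $c_t=\det(2\pi\Sigma_t)^{-1/2}$ be the maximum of its density.

**Lemma A.2.** *If $\kappa\ge3$, then $c_t\le Ct^{-3/2}$. If $\kappa\le2$, then for every $c'>0$ there is a $t$ such that $(P^\circ)^ta(z)\ge ce^{-c'|z|^2}$, with $c$ depending on $c'$. For every $\kappa$,*

$$|G^\circ\psi|\le C[\psi]g_\gamma,\qquad G^\circ a(0)\ge cg_\gamma,\qquad|G^\circ\psi(z)-G^\circ\psi(0)|\le C[\psi]\langle z\rangle^2.\tag{10}$$

*Proof.* As quadratic forms, $\Sigma_t\asymp\Gamma_t:=\sum_{j<t}N^j(N^j)^\top\succeq I$.

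Suppose first that $\kappa=\infty$. By eigenvalue interlacing, $\det\Gamma_t$ is at least the determinant of any compression of $\Gamma_t$ to a complex subspace. If $N^\top$ has an eigenvalue outside the closed unit disc, compression to its eigenvector gives exponential growth. Otherwise, $N^\top$ has a Jordan chain of length two at an eigenvalue of modulus one. On its span, in a suitable basis, the form dominates $c\sum_{j<t}|u_1+ju_2|^2$, and this sum has determinant $t^2(t^2-1)/12$. In both cases, $c_t\le Ct^{-2}$.

If $\kappa<\infty$, choose coordinates in which $N=\operatorname{diag}(N_c,N_s)$, with $N_c$ orthogonal of size $\kappa$ and $N_s$ Schur. Then $\Sigma_t\asymp\operatorname{diag}(tI,I)$, so $c_t\asymp t^{-\kappa/2}$.

In every case, $1+\sum_{t\ge1}\gamma^tc_t\asymp g_\gamma$. This gives the first inequality in (10). Since $\Sigma_t^{-1}\preceq CI$, we have $(P^\circ)^ta(0)\ge c\,c_t$, which gives the second. For $\kappa\ge3$, the third follows from the first.

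Now let $\kappa\le2$. The off-diagonal block of $\Sigma_t$ is bounded. By block inversion, the $ss$ block of $\Sigma_t^{-1}$ is $O(1)$ and its other blocks are $O(1/t)$. Hence $\vartheta_t:=\|\Sigma_t^{-1}N^t\|$ is $O(1/t)$, and it is exponentially small if $\kappa=0$. In particular, $\sum_tc_t\vartheta_t<\infty$.

The exponents of the $t$-step densities from $z$ and from $0$ differ at $y$ by at most $C\vartheta_t(|y||z|+|z|^2)$. The densities therefore differ by at most $c_t$ times this quantity. Integrating against $\psi$ and summing over $t$ proves the third inequality in (10). Integrating over the unit ball gives

$$(P^\circ)^ta(z)\ge c\,c_te^{-C\vartheta_t\langle z\rangle^2},$$

and $\vartheta_t\to0$ gives the remaining claim. ∎

**Proof of Proposition 5.1.** Define

$$U=\sum_t\gamma^tP_1^t,\qquad U_*=\sum_tP_1^t,\qquad J=\gamma US,\qquad J^\circ=\gamma US^\circ.$$

Decomposing paths at the first skip gives $G=U+JG$ and $G^\circ=U+J^\circ G^\circ$. The two kernels $J$ and $J^\circ$ have the same mass,

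$$J1=J^\circ1=\gamma Ua=:1-h\le\gamma.$$

By telescoping, $\sum_jJ^jh=\sum_j(J^\circ)^jh=1$. The idea is to estimate $h$ from the periodic loop and to transfer the estimate to the PETC system.

*Moments.* We first show that $U_*e^{-c'|\cdot|^2}$ is bounded for each $c'>0$. For $\kappa\ge3$, this follows from $P_1\le P^\circ$ and $\sum_tc_t<\infty$.

For $\kappa\le2$, let $\tau$ be the first step at which the periodic loop makes an $S^\circ$-transition. Then $U_*a=\Pr(\tau<\infty)\le1$. Since $0\le a\le1$,

$$U_*(P^\circ)^ta(z)=\mathrm E_z\sum_{j<\tau}a(z^\circ_{j+t})\le t+\mathrm E_z\sum_{j<\tau}a(z_j^\circ)\le t+1.$$

Lemma A.2 now gives the claim. Together with Lemma A.1(i), it yields

$$\sup_z\int U_*(S+S^\circ)(z,dy)\,e^{c|y|^2}\le C.\tag{11}$$

This proves (iv). It also bounds $J\langle\cdot\rangle^2$ and $J^\circ\langle\cdot\rangle^2$ uniformly.

*Estimates on $h$.* For $f=G^\circ\psi$, the identity $f=U\psi+J^\circ f$ can be written as

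$$U\psi-hf(0)=\big(f-f(0)\big)-J^\circ\big(f-f(0)\big).$$

By (10) and (11), the right-hand side is bounded in absolute value by $C[\psi]\langle z\rangle^2$. Take first $\psi=a$, for which $Ua\le1$ and $f(0)\ge cg_\gamma$. Then take a general $\psi$. We obtain

$$h(z)\le C\langle z\rangle^2/g_\gamma,\qquad|U\psi(z)|\le C[\psi]\langle z\rangle^2.\tag{12}$$

Next, integrate the identity $1=\sum_j(J^\circ)^jh=h+\gamma G^\circ S^\circ h$ against a standard Gaussian. Lemma A.1(i) and (10) give

$$1\le Cg_\gamma\int h(y)e^{-c|y|^2}dy.$$

By (12), for every large enough fixed $r$, the part of this integral outside $B_r$ contributes at most $1/2$ to the right-hand side. Hence $\int_{B_r}h\ge c/g_\gamma$. Since $J\ge S/2$, Lemma A.1(i), (11) and (12) give

$$\frac{c}{g_\gamma}1_{B_r}\le Jh\le\frac C{g_\gamma}.\tag{13}$$

By (11), we may also assume that $J1_{B_r^c}\le1/2$.

*Counting skips.* Put $\mathsf n=\sum_jJ^j1$ and $\mathsf n_r=\sum_jJ^j1_{B_r}$. Both are finite, and

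$$\mathsf n\le\mathsf n_r+1_{B_r^c}+\mathsf n/2.\tag{14}$$

Insert (13) into $1=h+\sum_jJ^j(Jh)$, and use $1-h\ge a/2$. This gives $\mathsf n_r\le Cg_\gamma$ and $\mathsf n\ge c\,a\,g_\gamma$. By (14), $\mathsf n\le Cg_\gamma$ everywhere and $\mathsf n_r\ge cg_\gamma$ on $B_r$.

Since $\gamma Ga=\mathsf n-1$, part (ii) follows. For (iii), enlarge $r$ so that $X'\subseteq B_r$. Lemma A.1(i) gives $S\psi\ge c1_{B_r}$, and therefore

$$G\psi\ge\gamma GS\psi\ge cG1_{B_r}\ge c\,\mathsf n_r.$$

Finally, $G\psi=\sum_jJ^jU\psi$. So (11) and (12) give $|G\psi(0)|\le C[\psi](1+\mathsf n(0))\le C[\psi]g_\gamma$, which is the first half of (i).

*Oscillation.* Let $f=G\psi-G\psi(0)$. Define the stochastic kernel $\hat J$ by adding to $J(z,\cdot)$ the mass $h(z)$ at the origin. Since $f(0)=0$,

$$f=f_0+\hat Jf,\qquad f_0=U\psi-h\,G\psi(0).$$

By (12), $|f_0|\le C[\psi]\langle z\rangle^2$. By (11), $|\hat Jf_0|\le C[\psi]$.

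From any point, $\hat J$ gives mass at least $1/2$ to $B_r$. From any point of $B_r$, it dominates a fixed multiple of Lebesgue measure on $B_r$. Thus $\hat J^2$ contracts oscillations by a factor $1-c$, uniformly in $\gamma$.

The bounded function $f_1=\hat Jf$ satisfies $f_1=\hat Jf_0+\hat J^2f_0+\hat J^2f_1$. Hence $\operatorname{osc}f_1\le C[\psi]$. The identity $f(z)=f_0(z)-f_0(0)+f_1(z)-f_1(0)$ completes (i). ∎

**Proof of Proposition 5.2.** We have $\lambda(t)=\mathrm E\gamma^Y$, where $Y$ is a sum of $m$ independent geometric variables on $\{1,2,\dots\}$, each of mean $t/m$. Thus $\mathrm EY=t$, and $t':=\mathrm EY^2/t$ lies in $[t,t(1+1/m)]$.

Jensen's inequality gives $\lambda(t)\ge\gamma^t$. The function $y\mapsto(1-\gamma^y)/y$ is convex. Applying Jensen's inequality to it under the size-biased law of $Y$ gives

$$1-\lambda(t)\ge\frac t{t'}(1-\gamma^{t'})\ge\frac m{m+1}(1-\gamma^t).$$

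The upper bound follows. ∎

**Proof of Proposition 5.3.** Choose $C_0$ so that the probability in Proposition 5.1(iv) is at most $\eta$. A $j$-th skip before the return requires the first $j$ skips to land outside $\mathcal C$. Hence $\beta\le\sum_{j\ge1}\eta^j\le2\eta$.

*Return times.* Let $\sigma=\min\{i\ge0:z_i\in\mathcal C\}$. Given $z_1=y$, the variable $\ell$ has the law of $\sigma$ under $\Pr_y$. Since $w(y)=\mathrm E_y[\gamma^\sigma w(z_\sigma);\sigma<\infty]$,

$$w(0)(1-\mathrm E_y\gamma^\sigma)=w(0)-w(y)+\mathrm E_y\big[\gamma^\sigma(w(z_\sigma)-w(0));\sigma<\infty\big].$$

Proposition 5.1(i) and (iii), together with $w\ge G1_{B_1}$, give

$$1-\mathrm E_y\gamma^\sigma\le\Omega\langle y\rangle^2/g_\gamma\qquad(1/2\le\gamma<1).\tag{15}$$

Define the measure $\mu=\int\overline{\mathbf P}(dy,ds)\Pr_y(\sigma\in\cdot)$ on $\mathbb N\cup\{\infty\}$. It has mass at most $\Omega$, and it dominates the law of $\ell$ from every point of $\mathcal C$. By (15), taking $\gamma=1-1/t$ for the second inequality,

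$$\int(1-\gamma^\ell)\,d\mu\le\Omega/g_\gamma,\qquad\mu([t,\infty])\le\Omega/g(t)\quad(t\ge2).\tag{16}$$

*Choice of bins.* Let $\operatorname{err}(\ell)$ be the supremum of $|\lambda_\alpha-\gamma^\ell|$ over the admissible $\lambda_\alpha$ of outcomes with that value of $\ell$. It vanishes for $\ell<m$ and for $\ell=\infty$. Let $\mathcal B$ be the union of the blind bins. In each of three cases, we arrange that

$$g_\gamma\int\operatorname{err}\,d\mu+\mu(\mathcal B)\le\Omega\eta\qquad(1/2\le\gamma\le1-1/H,\ \gamma<1).\tag{$*$}$$

*Case $\kappa=0$.* Take a norm $|\cdot|_*$ in which $N$ is a strict contraction. Lemma A.1(i) gives $P|\cdot|_*(z)\le\|N\|_*|z|_*+C$. For large $L$, this is at most $\rho|z|_*$ outside $\mathcal C$, with a fixed $\rho<1$. Therefore $\Pr_y(\sigma>t)\le C\langle y\rangle\rho^t$.

Take $m=\lceil C\ln(1/\eta)\rceil$ and one blind bin. Then $\mu(\mathcal B)+\int(\ell-m)^+d\mu\le\Omega\eta$. Since $\operatorname{err}(\ell)\le(1-\gamma)(\ell-m)^+$, we obtain $(*)$.

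*Case $\kappa\ge3$.* Take $m=\lceil\eta^{-2}\rceil$ and one blind bin. Unless the first skip lands outside $\mathcal C$, no skip occurs before step $\sigma$. Hence

$${\Pr}_y(m\le\sigma<\infty)\le\eta+\sum_{t\ge m}\big(P_1^t1_{\mathcal C}+P_1^{t-1}a\big)(y)\le\eta+\Omega m^{-1/2},\tag{17}$$

by Lemma A.2. Since $\operatorname{err}\le1$ and $g_\gamma=1$, we obtain $(*)$.

*Case $\kappa\in\{1,2\}$.* Take $m=\lceil1/\eta\rceil$. Let $m_1$ be the least integer $\ge m$ with $g(m_1)\ge1/\eta$. Let $m_2$ be the least integer $\ge m_1$ with $g(m_2)\ge g(H)/\eta$. Bins below $m_1$ will be targeted and the others blind. By (16), $\mu(\mathcal B)\le\Omega\eta$.

The last bin is $[m_2,\infty)$. Its mass is at most $\Omega\eta/g(H)\le\Omega\eta/g_\gamma$.

Cut $[m,m_1)$ and $[m_1,m_2)$ into blocks according to the value of $\lfloor\log_2g(\ell)\rfloor$. This gives $O(\ln(1/\eta))$ and $O(\Lambda(H))$ blocks, respectively. Keep a block of zero mass as one bin. In any other block, make a singleton bin of each integer at which the cumulative mass first reaches a positive multiple of $\eta\,\mu(\text{block})$. The runs between these integers form the remaining bins.

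Each block thus has $O(1/\eta)$ bins. By (16), every bounded bin $I$ that is not a singleton satisfies $\mu(I)\le\Omega\eta/g(t)$ for all $t$ in its range.

On a bounded bin, Proposition 5.2 gives

$$\operatorname{err}(\ell)\le\lambda(t_I^-)-\lambda(t_I^+)+(1-\gamma^\ell)/m.$$

The ranges are disjoint, so

$$\int\operatorname{err}\,d\mu\le\frac{\Omega\eta}{g_\gamma}+\Omega\eta\int_m^\infty\frac{-\lambda'(t)}{g(t)}\,dt.$$

Split the last integral at $1/(1-\gamma)$, and use $0\le-\lambda'\le(1-\gamma)/\gamma\le2(1-\gamma)$. The integral is at most

$$2(1-\gamma)\int_1^{1/(1-\gamma)}\frac{dt}{g(t)}+\frac1{g_\gamma}\le\frac C{g_\gamma}.$$

This proves $(*)$.

*Size.* There are $O((L/\eta)^d)$ anchors. Each countdown and each line has at most $m$ states. Targeted bins occur only for $\kappa\in\{1,2\}$, where there are $O(\eta^{-1}\ln(1/\eta))$ of them, together with $O(\eta^{-1}\Lambda(H))$ blind bins. In all three cases, the total is at most $\Omega\eta^{-d-2}+C\eta^{-2}\Lambda(H)$.

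*Proof of (i).* If $\kappa=0$, then $w\le1/(1-\gamma)$ gives $\chi_\gamma\le\int(\ell-m)^+d\mu\le\Omega\eta$.

If $\kappa\ge1$, then $m\ge1/\eta$, and Proposition 5.2 gives

$$(\xi_z-T_z)\cdot\mathbf 1\le\eta\,\mathrm E_z(1-\gamma^\ell).$$

For $\gamma\ge1/2$, combine this with (16) and $\sup_{\mathcal C}w\le\Omega g_\gamma$. For $\gamma<1/2$, use $w\le2$.

*Proof of (ii).* Condition on the first transition. The measure $T(z,\cdot)-T(z',\cdot)$ has total variation at most $\Delta_{\mathcal R}(1)\le\Omega\eta$. Since $\mathbf P_z$ and $\mathbf P_{z'}$ have equal mass, its total mass is bounded in absolute value by

$$\int(1-\mathrm E_y\gamma^\sigma)\,d\Delta_{\mathcal R}\le\Omega\eta/g_\gamma,\tag{18}$$

where we used (15) and Lemma A.1(ii). This bounds the first term in (ii).

For the second term, write $\xi=\gamma\sum_\alpha p_\alpha\lambda_\alpha\varrho_\alpha$ and put $\xi'=\gamma\sum_\alpha\Pr_z(\alpha)\lambda_\alpha\varrho_\alpha$. By (2),

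$$|p_\alpha-{\Pr}_z(\alpha)|\le\int\Pr(\alpha\mid z_1=y,s_1=s')\,\Delta_{\mathcal R}(dy,ds').$$

Summing over $\alpha$ bounds the total variation of $\xi-\xi'$ by $\Omega\eta$. The total mass of $\xi-\xi'$ equals

$$-\gamma\sum_\alpha\big(p_\alpha-{\Pr}_z(\alpha)\big)(1-\lambda_\alpha).$$

On the outcome $\alpha$, we have $1-\lambda_\alpha\le1-\gamma^\ell+\operatorname{err}(\ell)$. Using $\Delta_{\mathcal R}\le\overline{\mathbf P}$, (18) and $(*)$, this mass is at most $\Omega\eta/g_\gamma$ in absolute value.

Finally, $\xi'-T_z$ has total variation at most $\int\operatorname{err}\,d\mu+2\mu(\mathcal B)$, and total mass at most $\int\operatorname{err}\,d\mu$ in absolute value. Applying $(*)$ completes the proof. ∎
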